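# A SHORT PROOF OF THE SUM AND SUPREMUM RULES FOR CONVEX OPERATORS INTO $K$-SPACES

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real vector space and $Y$ a $K$-space, that is, a Dedekind complete vector lattice. A convex vector program asks for a point at which a convex operator from $X$ into $Y$ takes its least value under convex constraints. Kutateladze and Fel'dman [1] base the Lagrange theory of such programs on two formulas, stated without proof as their Proposition 1. The first gives the subdifferential of a sum of convex operators with a common effective domain. The second, for which the domain must also absorb at the point considered, represents each subgradient of their supremum as $\sum\alpha_kB_k$. Here the $B_k$ are subgradients of the individual operators, and the $\alpha_k$ are positive operators on $Y$ whose sum is the identity $I$.

The difficulty lies in the second formula. The Hahn–Banach–Kantorovich theorem leads to a subgradient $A$ of a product $\alpha F$, where $0\le\alpha\le I$. This $A$ must then be written as $\alpha B$, with $B$ a subgradient of $F$. For $Y=\mathbb R$ and $\alpha\ne0$ one simply divides. In a $K$-space a nonzero $\alpha$ may have a kernel, and it may be injective without being invertible, as multiplication by $(1/j)$ in $l_\infty$ shows.

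The calculus developed in [2] and [3] (see [4] for a summary) passes to sublinear operators and treats the weights by the structure theory of $K$-spaces. The shortest argument of this kind known to me uses the facts that $\alpha$ is an order continuous lattice homomorphism, commutes with band projections, and maps order intervals onto order intervals. One then splits off the kernel and inverts $\alpha$ on its range. The disintegration theorems for Maharam operators [3], [5] also give the required conclusion, but lie deeper.

This note proves both formulas, in the full generality of [1], without that theory. We write $A=\alpha B$ as $B=A+(I-\alpha)B$, iterate the right side starting from $F$, and take for $B$ any linear operator below all the iterates. A telescoping sum shows that $\alpha B=A$. No directional derivatives, band projections, representations, or inverses occur.

The statements are not new. Lemmas 1 and 2 are the usual sandwich argument (compare [6] and [7]), under an algebraic form of the general position condition of [3]. Passing to an intersection of epigraphs is a standard device of convex analysis. The contribution is the proof of Lemma 3, which I have not found in the literature. Its iteration is that of the Neumann series, and its telescoping step is familiar from the Markov–Kakutani fixed point theorem.

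The proof of the two formulas occupies §1. In §§2–4 we deduce the optimality criteria of [1]. The propositions are numbered as in that paper.

**1.** We use two classical facts about $Y$ (see [8], Chapter 1).

- *The Hahn–Banach–Kantorovich theorem:* every sublinear operator from a real vector space into $Y$ majorizes a linear operator.
- *The Archimedean property:* if $y,z\in Y$ and $Ny\le z$ for all natural numbers $N$, then $y\le0$.

For a convex operator $F\colon X\to Y\cup\{+\infty\}$, write $\operatorname{dom}F$ for the set on which it is finite. For $x^*\in\operatorname{dom}F$, put

$$\partial_{x^*}(F)=\{A\in L(X,Y):\ A(x-x^*)\le Fx-Fx^*\ \text{ for all }x\in\operatorname{dom}F\},$$

where $L(X,Y)$ is the space of all linear operators. To *normalize* $F$ is to replace it by $x\mapsto F(x^*+x)-Fx^*$ and to replace $x^*$ by $0$. This does not change the subdifferential.

A convex set $C$ *absorbs at* $x^*$ if, for every $h\in X$, we have $x^*+th\in C$ for all sufficiently small $t>0$. The indicator $\delta(C)$ equals $0$ on $C$ and $+\infty$ elsewhere. For a positive $\alpha\in L(Y,Y)$, the convex operator $\alpha F$ is understood to have the same domain as $F$. Finally, put

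$$\Sigma_n=\Big\{(\alpha_1,\dots,\alpha_n):\ \alpha_k\in L(Y,Y),\ \alpha_k\ge0,\ \sum_k\alpha_k=I\Big\}.$$

**Proposition 1.** *Let $F_1,\dots,F_n\colon X\to Y\cup\{+\infty\}$ be convex operators that are finite at $x^*$.*

(a) *If their domains coincide, then*

$$\partial_{x^*}(F_1+\dots+F_n)=\partial_{x^*}(F_1)+\dots+\partial_{x^*}(F_n).\tag{1}$$

(b) *If each of their domains absorbs at $x^*$, then*

$$\partial_{x^*}(F_1\vee\dots\vee F_n)=\bigcup_{\alpha\in\Gamma(x^*)}\big(\alpha_1\partial_{x^*}(F_1)+\dots+\alpha_n\partial_{x^*}(F_n)\big),\tag{2}$$

*where $\Gamma(x^*)$ consists of those $\alpha\in\Sigma_n$ for which $\sum_k\alpha_kF_kx^*=F_1x^*\vee\dots\vee F_nx^*$.*

In [1] it is also assumed that the left side of (1) is nonempty and that the domains in (b) coincide. Neither assumption is needed. We prove three lemmas first.

**Lemma 1.** *Let $W$ be a vector space, $E\subset W\times Y$ a nonempty convex set, and $D$ the projection of $E$ to $W$. Suppose that*

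(A) *for each $w\in D$ there is $t>0$ with $-tw\in D$;*

(B) *$(0,y)\in E$ implies $y\ge0$.*

*Then there is $T\in L(W,Y)$ such that $Tw\le y$ for all $(w,y)\in E$.*

**Proof.** The cone $K=\bigcup_{t>0}tE$ is closed under addition and inherits (B). By (A), its projection $W_0$ to $W$ is a subspace. For $w\in W_0$ put

$$p(w)=\inf\{y:\ (w,y)\in K\}.$$

This infimum exists: if we fix $(-w,y')\in K$, then (B) gives $y\ge-y'$ whenever $(w,y)\in K$. Since $K$ is a convex cone, $p$ is sublinear. Take a linear $T\le p$ on $W_0$ and extend it linearly to $W$. ∎

**Lemma 2.** *Let $F_1,\dots,F_n$ be convex operators that are finite at $x^*$. Then* (1) *holds provided that the domains $C_k=\operatorname{dom}F_k$ satisfy the condition*

(Q) *for any $x_1\in C_1,\dots,x_n\in C_n$ there are $t>0$ and $z\in X$ such that $z-tx_k\in C_k$ for all $k$.*

**Proof.** The inclusion $\supset$ follows by adding inequalities. For the converse, normalize all the $F_k$; a common translation of the $C_k$ preserves (Q). Let $A$ be linear with $A\le\sum_kF_k$, and consider the convex set

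$$E=\Big\{(x_1-x,\dots,x_n-x;\ y):\ x\in X,\ x_k\in C_k,\ y\ge\sum_kF_kx_k-Ax\Big\}\subset X^n\times Y.$$

Condition (A) follows from (Q), because $-t(x_k-x)=(z-tx_k)-(z-tx)$. Condition (B) is the inequality $A\le\sum_kF_k$. Lemma 1 therefore gives $A_1,\dots,A_n\in L(X,Y)$ with

$$\sum_kA_k(x_k-x)\le\sum_kF_kx_k-Ax\qquad(x\in X,\ x_k\in C_k).$$

Taking all $x_k=0$ gives $A\le\sum_kA_k$ on $X$, and so $A=\sum_kA_k$ by linearity. Taking $x=0$ and $x_j=0$ for $j\ne k$ gives $A_k\le F_k$. ∎

**Lemma 3.** *Let $F$ be a convex operator whose domain $C$ absorbs at $x^*$, and let $\alpha\in L(Y,Y)$ satisfy $0\le\alpha\le I$. Then $\partial_{x^*}(\alpha F)=\alpha\,\partial_{x^*}(F)$.*

**Proof.** The inclusion $\supset$ holds because $\alpha\ge0$. For the converse, normalize $F$ and let $A$ be linear with $A\le\alpha F$. Define operators on $C$ by

$$\Phi_0=F,\qquad\Phi_{j+1}=A+(I-\alpha)\Phi_j.$$

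They vanish at $0$, and they are convex because $I-\alpha\ge0$. The inequality $A\le\alpha F$ says that $\Phi_1\le\Phi_0$, so by induction the sequence decreases. Hence the union of the epigraphs of the $\Phi_j$ is convex. It satisfies (A) because $C$ absorbs at $0$, and (B) because $\Phi_j0=0$. By Lemma 1, there is a linear $B$ with $B\le\Phi_j$ on $C$ for every $j$. In particular, $B\in\partial_0(F)$.

On $C$ we now have

$$\alpha B-A\le\alpha\Phi_j-A=\Phi_j-\Phi_{j+1}.$$

Summing over $j=0,\dots,N-1$ gives

$$N(\alpha B-A)\le F-\Phi_N\le F-B.$$

By the Archimedean property, $\alpha B\le A$ on $C$. Both sides are linear and $C$ absorbs at $0$, so $\alpha B=A$. ∎

**Proof of Proposition 1.** (a) Condition (Q) holds with $t=1/n$ and $z=(x^*+x_1+\dots+x_n)/n$, since $z-tx_k$ is then an average of $n$ points of the common domain.

(b) Put $G=F_1\vee\dots\vee F_n$ and $m=Gx^*$. If $\alpha\in\Gamma(x^*)$ and $B_k\in\partial_{x^*}(F_k)$, then for $x\in\operatorname{dom}G$

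$$\sum_k\alpha_kB_k(x-x^*)\le\sum_k\alpha_k(F_kx-F_kx^*)\le Gx-m.$$

This proves the inclusion $\supset$.

For the converse, note that the epigraphs $E_k=\{(x,y)\in X\times Y:\ y\ge F_kx\}$ satisfy (Q). Indeed, given $(x_k,y_k)\in E_k$, choose $t>0$ with $x^*-tx_k\in\operatorname{dom}F_k$ for all $k$, and take

$$z=\Big(x^*,\ \bigvee_k\big(F_k(x^*-tx_k)+ty_k\big)\Big).$$

Let $A\in\partial_{x^*}(G)$. The epigraph of $G$ is $\bigcap_kE_k$, so the operator $(x,y)\mapsto Ax-y$ is a subgradient of $\sum_k\delta(E_k)$ at $(x^*,m)$. Lemma 2, applied in $X\times Y$, splits it into linear operators $(x,y)\mapsto A_kx-\alpha_ky$ such that $\sum_kA_k=A$, $\sum_k\alpha_k=I$, and

$$A_k(x-x^*)\le\alpha_k(y-m)\qquad\text{for all }(x,y)\in E_k.\tag{3}$$

We make three substitutions in (3).

- The points $(x^*,m+u)$ with $u\ge0$ give $\alpha_k\ge0$. Thus $\alpha\in\Sigma_n$, and $\alpha_k\le I$.
- The point $(x^*,F_kx^*)$ gives $\alpha_kF_kx^*\ge\alpha_km$. Since $F_kx^*\le m$, equality holds, and so $\alpha\in\Gamma(x^*)$.
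- The points $(x,F_kx)$ now give $A_k\in\partial_{x^*}(\alpha_kF_k)$.

By Lemma 3, $A_k=\alpha_kB_k$ with $B_k\in\partial_{x^*}(F_k)$. Hence $A=\sum_k\alpha_kB_k$. ∎

For applications we need one more case of Lemma 2. For a convex set $U$, write $F_U=F+\delta(U)$.

**Proposition 2.** *Let $F$ and $H$ be convex operators that are finite at $x^*$, and let $\operatorname{dom}F$ absorb at $x^*$. Then $\partial_{x^*}(F+H)=\partial_{x^*}(F)+\partial_{x^*}(H)$. In particular, for a convex set $U\ni x^*$,*

$$\partial_{x^*}(F_U)=\partial_{x^*}(F)+\partial_{x^*}(\delta(U)),$$

*and the last summand consists of the linear operators that are $\le0$ on the cone $\bigcup_{t>0}t(U-x^*)$ of feasible directions.*

**Proof.** Given $x_1\in\operatorname{dom}F$ and $x_2\in\operatorname{dom}H$, take $z=x^*+tx_2$ with $t>0$ small. This verifies (Q). The description of $\partial_{x^*}(\delta(U))$ is immediate from the definition. ∎

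**2.** We turn to constrained programs. From now on $F$ is a convex operator and $U$ is a convex subset of $\operatorname{dom}F$. To *minimize* means to attain the least value in the order of $Y$. A pair $(x^*,\lambda^*)$ is a *saddle point* of $\mathcal L$ on $U\times\Lambda$ if

$$\mathcal L(x^*;\lambda)\le\mathcal L(x^*;\lambda^*)\le\mathcal L(x;\lambda^*)\qquad(x\in U,\ \lambda\in\Lambda).$$

The following lemma serves for both equality and inequality constraints.

**Lemma 4.** *Let $H_1,\dots,H_N$ be convex operators whose domains contain $U$ and absorb at $x^*\in U$. Put $G=\bigvee_jH_j$ and $\mathcal L(x;\alpha)=Fx+\sum_j\alpha_jH_jx$. The following are equivalent:*

(i) *$x^*$ minimizes $F+G$ on $U$.*

(ii) *For some $\alpha^*\in\Sigma_N$ we have $\sum_j\alpha_j^*H_jx^*=Gx^*$ and $0\in\partial_{x^*}(F_U)+\sum_j\alpha_j^*\partial_{x^*}(H_j)$.*

(iii) *For some $\alpha^*\in\Sigma_N$ the pair $(x^*,\alpha^*)$ is a saddle point of $\mathcal L$ on $U\times\Sigma_N$.*

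**Proof.** Assertion (i) says that $0\in\partial_{x^*}(G+F_U)$. Since $\operatorname{dom}G$ absorbs at $x^*$, Propositions 2 and 1(b) give (ii).

Assume (ii). Adding the subgradient inequalities gives $\mathcal L(x;\alpha^*)\ge\mathcal L(x^*;\alpha^*)$ on $U$. Also $\mathcal L(x^*;\alpha)\le Fx^*+Gx^*=\mathcal L(x^*;\alpha^*)$ for all $\alpha\in\Sigma_N$. This is (iii).

Assume (iii). Taking $\alpha_j=I$ and the other weights zero gives $\mathcal L(x^*;\alpha^*)\ge Fx^*+H_jx^*$ for each $j$. Hence, for $x\in U$,

$$Fx+Gx\ge\mathcal L(x;\alpha^*)\ge\mathcal L(x^*;\alpha^*)\ge Fx^*+Gx^*.\qquad∎$$

Let $A_k\in L(X,Y)$ and $y_k\in Y$ for $k=1,\dots,n$.

**Problem 1.** Minimize $F$ over the points $x\in U$ with $A_kx=y_k$ for all $k$.

Put $Gx=\bigvee_k|A_kx-y_k|$. Let $M$ be the set of tuples $\gamma=(\alpha_k-\beta_k)_{k=1}^n$ with $(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)\in\Sigma_{2n}$. As in [1], we call $G_U$ a *penalty* if every solution of the problem minimizes $F+G$ on $U$.

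**Proposition 3.** *For an admissible point $x^*$ of Problem 1 the following are equivalent, and each implies that $x^*$ is a solution:*

(i) *$x^*$ minimizes $F+G$ on $U$.*

(ii) *$0\in\partial_{x^*}(F_U)+\sum_k\gamma_k^*A_k$ for some $\gamma^*\in M$.*

(iii) *For some $\gamma^*\in M$ the pair $(x^*,\gamma^*)$ is a saddle point of $Fx+\sum_k\gamma_k(y_k-A_kx)$ on $U\times M$.*

*Thus $G_U$ is a penalty if and only if* (ii), *or equivalently* (iii), *characterizes the solutions among the admissible points.*

**Proof.** Apply Lemma 4 to the $2n$ affine operators $x\mapsto\pm(A_kx-y_k)$. They vanish at $x^*$, and their subdifferentials are $\{\pm A_k\}$. The sign of $\gamma$ is immaterial because $M=-M$. Since $G$ vanishes at all admissible points, (i) implies that $x^*$ is a solution. ∎

In [1] the inclusion in (ii), and its analogue below, contain the further summand $\partial_{x^*}(\delta(U))$. This changes nothing, since $\partial_{x^*}(F_U)+\partial_{x^*}(\delta(U))=\partial_{x^*}(F_U)$.

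**3.** Now let $G_1,\dots,G_n$ be convex operators whose domains contain $U$.

**Problem 2.** Minimize $F$ over the points $x\in U$ with $G_kx\le0$ for all $k$.

Put $G=G_1\vee\dots\vee G_n\vee0$. Let $\Lambda$ be the set of $n$-tuples of positive operators on $Y$ with $\sum_k\alpha_k\le I$.

**Proposition 4.** *Let $x^*$ be an admissible point of Problem 2 at which every $\operatorname{dom}G_k$ absorbs. The following are equivalent, and each implies that $x^*$ is a solution:*

(i) *$x^*$ minimizes $F+G$ on $U$.*

(ii) *For some $\alpha^*\in\Lambda$ we have $\sum_k\alpha_k^*G_kx^*=0$ and $0\in\partial_{x^*}(F_U)+\sum_k\alpha_k^*\partial_{x^*}(G_k)$.*

(iii) *For some $\alpha^*\in\Lambda$ the pair $(x^*,\alpha^*)$ is a saddle point of $Fx+\sum_k\alpha_kG_kx$ on $U\times\Lambda$.*

*If $x^*$ is a solution, these assertions hold if and only if $G_U$ is a penalty.*

**Proof.** Apply Lemma 4 to $G_1,\dots,G_n,0$, the last weight being $I-\sum_k\alpha_k$. Again $G$ vanishes at all admissible points, so (i) implies that $x^*$ is a solution. All solutions give the same value to $F+G$, so if one of them minimizes $F+G$ on $U$, then all do. ∎

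**4.** It remains to treat programs whose infimum is attained only by several points jointly. Following [1], we call $U^*\subset U$ a *generalized solution* of the problem of minimizing $F$ on $U$ if $\inf F(U^*)=\inf F(U)$.

**Proposition 5.** *Let $\operatorname{dom}F$ absorb at each of the points $x_1^*,\dots,x_n^*\in U$, and put $m=\bigwedge_kFx_k^*$. These points form a generalized solution if and only if there is $\alpha\in\Sigma_n$ such that*

$$\sum_k\alpha_kFx_k^*=m,\qquad0\in\alpha_k\partial_{x_k^*}(F)+\partial_{x_k^*}(\delta(U))\quad(k=1,\dots,n).$$

**Proof.** The points form a generalized solution exactly when $F\ge m$ on $U$. By Proposition 2 and Lemma 3, the $k$th inclusion is equivalent to

$$\alpha_kFx\ge\alpha_kFx_k^*\qquad(x\in U).\tag{4}$$

If the stated conditions hold, summing (4) over $k$ gives $F\ge m$ on $U$.

Conversely, let $F\ge m$ on $U$. Apply (2) to the constant operators $-Fx_k^*$. Its left side contains $0$, so there is $\alpha\in\Sigma_n$ with $\sum_k\alpha_kFx_k^*=m$. The positive elements $\alpha_k(Fx_k^*-m)$ have sum zero, and so each is zero. Hence $\alpha_kFx\ge\alpha_km=\alpha_kFx_k^*$ on $U$, which is (4). ∎

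#### BIBLIOGRAPHY

1. S. S. Kutateladze and M. M. Fel'dman, *Lagrange multipliers in vector optimization problems*, Dokl. Akad. Nauk SSSR 231 (1976); English transl., Soviet Math. Dokl. 17 (1976).
2. S. S. Kutateladze, *Convex operators*, Russian Math. Surveys 34 (1979), no. 1, 181–214.
3. A. G. Kusraev and S. S. Kutateladze, *Subdifferentials: theory and applications*, Kluwer, Dordrecht, 1995.
4. S. S. Kutateladze, *Abstract convexity and cone-vexing abstractions*, arXiv:0705.2793, 2007.
5. A. G. Kusraev and S. S. Kutateladze, *Around Strassen's theorems*, Sb. Math. 216 (2025), no. 3, 386–411.
6. J. Zowe, *Sandwich theorems for convex operators with values in an ordered vector space*, J. Math. Anal. Appl. 66 (1978), 282–296.
7. J. M. Borwein, *A Lagrange multiplier theorem and a sandwich theorem for convex relations*, Math. Scand. 48 (1981), 189–204.
8. C. D. Aliprantis and O. Burkinshaw, *Positive operators*, Springer, Dordrecht, 2006.
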